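# The Bit Cost of Exact Quantized Averaging and Decentralized Optimization over Unknown Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many decentralized optimization methods for directed networks call a finite-time averaging routine at every iteration. We study how many bits these calls require in total. To our knowledge, the best general bound for an unknown digraph with $N$ nodes and $m$ edges has been of order $Nm$ since 1984, even for one scalar average. We give a randomized protocol with three properties, where $b$ is the number of input bits per node and $D$ is the diameter: (i) it computes exact averages with $\tilde O(mb+N\min\{D,\sqrt m\})$ bits; (ii) together with a variant, it attains the optimal cost $\tilde\Theta(Nb+\min\{mb,N^2\})$ whenever $b\ge N/\sqrt m$; and (iii) an asynchronous version uses $\tilde O(mb+m\min\{D,\sqrt N\})$ bits without knowing $N$, $m$ or $D$. Building a spanning in-tree costs $\tilde\Theta(N^2)$ bits, so on sparse digraphs exact averaging is polynomially cheaper. Matching bounds follow for well-conditioned strongly convex optimization in the same range.

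## I. Introduction

Networks of sensors, controllers and learning agents often minimize a sum of private costs over one-way channels of limited capacity. A common design has two layers. The outer layer takes a gradient or ADMM step, and the inner layer averages quantized vectors. Quantization shortens each message, but the total communication also depends on how many messages the inner layer sends. This paper is about that total.

**Existing Literature.** Two-layer methods for digraphs appear in [2]–[5] and in the DQLCA algorithm of Han, Du, Johansson and Rikos [1]. Their inner layers use ratio consensus [7] or finite-time quantized average consensus (FTQAC) [6]. Push-sum and FTQAC move mass according to a random walk, which can take exponential time on a digraph. Sampling methods [8] avoid random walks but return approximations.

On bidirectional networks, a spanning tree costs $\tilde O(m)$ bits [9], and exact sums are then easy. On a digraph, a node cannot ask its out-neighbors where they lead. Gafni and Afek [10], [11] construct spanning in-trees and out-trees deterministically with $O(Nm+N^2\log N)$ bits. Flooding all inputs has a similar cost. We know of no polynomially better bound for exact sums on arbitrary digraphs, even with synchrony and randomization.

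The works [12], [13] study aggregation and spanning trees in directed broadcast networks, where nodes cannot address individual out-edges. The works [14], [15] bound the bits needed for optimization when the communication pattern is given in advance.

**Contribution.**

**A.** We reduce the cost of an exact scalar average from $\tilde O(Nm)$ to $\tilde O(m+N\min\{D,\sqrt m\})$ bits (Theorem 1). This is $\tilde O(N^{3/2})$ on sparse digraphs and nearly linear when $D=\tilde O(m/N)$. A polynomial improvement also holds without clocks (Theorem 3).

**B.** We prove lower bounds for arbitrary randomized polynomial-time protocols (Theorem 2). Up to logarithmic factors, they determine the cost of averaging for $b\ge N/\sqrt m$, and therefore for every $b\ge\sqrt N$. They also determine the cost of a spanning in-tree. For smaller $b$ a gap remains.

**C.** We transfer both bounds to decentralized optimization (Theorem 4).

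## II. Notation and Background

The norm $\|\cdot\|$ is Euclidean, and $\log$ has base two. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide polylogarithmic factors. Entropy and mutual information are written $H$ and $I$.

### A. Graph-Theoretic Notions

The network is a simple digraph $\mathcal G=(\mathcal V,\mathcal E)$ with $N\ge2$ nodes and $m$ edges. An edge carries messages from its *tail* to its *head*. The directed distance is $d(u,v)$, and $D$ is its maximum. The out-edges of a node are numbered and are called its *ports*.

In a *flood*, each node repeats a message once on all its ports. A *spanning in-tree* is a choice of one port at every node except a root, such that the chosen edges lead every node to the root.

### B. Quantizers and Communication Cost

As in [1], the quantizer with level $\Delta$ is $q_\Delta(a)=\lfloor a/\Delta\rfloor$, applied entrywise. The *cost* of an execution is the number of bits sent, summed over all edges. Silence is free. Since timing can then encode information, our lower bounds contain the logarithm of the running time.

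## III. Problem Formulation

### A. Exact Quantized Averaging

**P1.** In one *call*, node $i$ holds $y_i\in\mathbb Z^n$ with entries smaller than $2^\beta$ in absolute value, where $\beta\ge2\lceil\log N\rceil$. Every node must learn $N$ and $\sum_i y_i$, and hence the quantized average $\lfloor\sum_i y_i/N\rfloor$.

The *payload* of the call is $n\beta$. For a sequence of calls, whose inputs may depend on earlier outputs, $b$ denotes the total payload.

### B. Decentralized Consensus Optimization

**P2.** Node $i$ holds $f_i:\mathbb R^n\to\mathbb R$. Every node must output a point within distance $\varepsilon$ of the minimizer $z^*$ of $F=\frac1N\sum_i f_i$.

### Assumptions

**Assumption 1.** *The digraph is fixed and strongly connected. In each synchronous round, a node may send one bit string on each port. It can tell its in-edges apart, but it does not know where its ports lead. Nodes have private random bits and distinct $O(\log N)$-bit identifiers. They know $D$ and bounds $\bar N\in[N,2N]$ and $\bar m\in[m,2m]$.*

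**Assumption 2.** *Each $f_i$ is $\mu$-strongly convex and $L$-smooth. The nodes know $\mu$, $L$ and a bound $\delta_0\ge\|z^*\|$. We write $\kappa=L/\mu$.*

FTQAC also uses ports, randomness and knowledge of $D$. The identifiers and size bounds are additional. Identifiers can be drawn at random from $\{1,\dots,\bar N^5\}$, with collision probability at most $N^{-3}$. Theorem 3 dispenses with synchrony and with $D$, $\bar N$ and $\bar m$. Assumption 2 is used only for P2.

## IV. Overview of Quantized Linearized Consensus ADMM

Given a common estimate $z$, a multiplier $\lambda_i$ and a penalty $\rho$, node $i$ in DQLCA computes
$$x_i=z-\frac1\rho\big(\nabla f_i(z)+\lambda_i\big).$$
The network then averages the vectors
$$q_\Delta\big(x_i+\lambda_i/\rho\big)=q_\Delta\big(z-\nabla f_i(z)/\rho\big).$$
All communication in an iteration therefore amounts to one call of P1.

DQLCA performs the call with FTQAC. Each node splits its mass into pieces, keeps one, and sends the others to random out-neighbors or to itself. A periodic max/min test detects when all values differ by at most one. The protocol below can replace FTQAC without changing the outer layer.

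## V. Exact Averaging with Efficient Communication

### A. Algorithm Development

The *name* of an edge is an integer that encodes the identifier of its tail and its port number. A *link* from $r$ to $v$ is a stored rule that carries a message from $r$ to $v$. There are two kinds.

- In a *path link*, each node of a directed path stores the next port.
- In a *flood link*, a specified set of nodes repeats the message on all ports, and only $v$ accepts it.

The protocol maintains a forest of links. Its roots are *leaders*, and its trees are *clusters*. Every other node has one outgoing link. Every node knows how many links end at it.

In a *convergecast*, each node waits for its incoming links, combines their messages with its own data, and uses its outgoing link. A member need not know its leader, and a leader need not be able to reach its members within the cluster.

Set $P=\lceil128\ln\bar N\rceil$ and $J=\lceil\log(48\bar N^2)\rceil$. Each convergecast, flood or query below gets a fixed time slot of $O(P\bar N)$ rounds, so all clusters stay aligned. Messages carry the phase and the identifier of the leader whose search or link they belong to.

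> **Algorithm 1: Exact Quantized Averaging**
>
> **Input:** A search radius $R\le\bar N$.
>
> **Initialization:** Each node sends on every port the name of that edge. Each node is a leader.
>
> **Iteration:** For phases $1,\dots,2P$:
> 1. Each leader seeks a *candidate link* to a node outside its cluster. The first $P$ phases use Algorithm 2, and the others use Algorithm 3.
> 2. Each leader with a candidate sends an *offer* along it with probability $1/2$, independently.
> 3. A convergecast tells each leader whether any of its members received an offer.
> 4. A leader that sent an offer, and whose cluster received none, *retires*. Its candidate becomes its outgoing link, and it notifies the endpoint.
>
> **Each call:** A convergecast adds the pairs $(y_i,1)$. The remaining leader floods the result.

The first search grows a ball around the leader and checks each layer before entering the next. Ports are probed in random batches of increasing size, so that very few probes leave the cluster.

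> **Algorithm 2: Short Search for a Leader $r$**
>
> **Initialization:** The ball is $\{r\}$, at depth $0$. Every port draws a fresh independent level in $\{0,\dots,J\}$ with $\Pr(\text{level}\ge j)=2^{-j}$.
>
> **Iteration:** For $t=0,\dots,R-1$:
> 1. For $j=J,\dots,0$:
>    - Unless stopped, the ball nodes of depth $t$ send a probe labeled $r$ on their ports of level $j$.
>    - For each probe, its tail enters $(1,\text{name})$ and its head enters $(-1,-\text{name})$ in a table, under the probe's label.
>    - A convergecast adds the tables label by label. A table with more than $64$ labels becomes an *overflow* flag, which propagates to the leader.
>    - If $r$ receives overflow, or a nonzero count under its own label, it floods *stop* within the ball, once. If that count is one, it reads the name of an exit edge from the table.
> 2. Unless stopped, the nodes of depth $t$ send *join* on all ports. A recipient outside the ball enters at depth $t+1$ and records one such edge as its parent edge.
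>
> **Output:** If an exit edge was found, $r$ installs the tree path to its tail by the procedure Trace below, and appends the exit edge.

Parent edges are known to their heads, whereas a path link must be stored at the tails. The procedure $\mathrm{Trace}(s,t,c)$ transfers this information. It assumes that $c$ has depth $t$ and that the tree path to $c$ is already installed as far as depth $s$. If $s=t$, it does nothing. Otherwise it sets $h=\lceil(s+t)/2\rceil$ and proceeds as follows.

1. The leader sends the query $(h,t,c)$ to the end of the installed path, which repeats it on all ports.
2. A ball node accepts the query only from its parent edge. If its depth is $h$, it writes the name of its parent edge into the query. If its depth is below $t$, it repeats the query on all ports.
3. Node $c$ returns the written name to the leader by a convergecast. Let $u$ be the tail of that edge.
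4. The leader runs $\mathrm{Trace}(s,h-1,u)$, installs that edge, and runs $\mathrm{Trace}(h,t,c)$.

The initial call is $\mathrm{Trace}(0,t,c)$, where $c$ is the tail of the exit edge.

Once few clusters remain, each leader can afford to flood the whole network.

> **Algorithm 3: Long Search**
> 1. Every leader $r$ floods its identifier, and every node $v$ learns $d(r,v)$ from the arrival time. If there is only one leader, stop.
> 2. A convergecast gives each leader, for every $r$, the lexicographically least pair $(d(r,v),v)$ among its members.
> 3. For each $r$, all nodes learn the least such pair $(e_r,v_r)$ held by a leader other than $r$. They find it bit by bit: the remaining contenders whose next bit is zero start a common flood labeled $r$, and silence means that the bit is one.
>
> **Output:** The candidate of $r$ is the flood link to $v_r$ whose transmitters are $\{u:d(r,u)<e_r\}$.

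For P2, start from $z^{[0]}=0$ and set
$$\delta_k=\delta_0\Big(1-\frac1{2\kappa}\Big)^k,\qquad \Delta_k=\frac{\mu\delta_k}{2\sqrt n},\qquad M=2\lceil N(2\kappa\sqrt n+1)\rceil+1 .$$
A preliminary call supplies $N$. At iteration $k$, one call adds the residues of $q_{\Delta_k}(\nabla f_i(z^{[k]}))$ modulo $M$. Let $s^{[k]}$ be the representative of this sum in $(-M/2,M/2)^n$. Every node then sets
$$z^{[k+1]}=z^{[k]}-\frac{\Delta_k}{NL}\,s^{[k]}.\tag{1}$$

**Comparison with Previous Works.** Several ingredients are known.

- Cluster merging follows Borůvka and [9], and random symmetry breaking follows [16].
- Cancelling internal edges and isolating a cut edge by sampling come from graph sketching [17], [18].
- The switch from local to global work follows [19].
- Trace adapts Hirschberg's midpoint recursion [20].
- Iteration (1) is a quantized gradient method with a shrinking level, in the manner of [14], [15].

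The undirected merging algorithms let a leader label its members and reach any outgoing edge. Neither is available here. The new part is a search that finds an exit reachable from the leader while limiting its interference with other clusters. Flood links are also essential, since they avoid the quadratic cost of teaching every node a port toward the root.

### B. Complexity Analysis

Call a candidate of a cluster $C$ *proper* if its transmitters lie in $C$ and its endpoint does not. Call $C$ *near* if some node outside $C$ is within distance $R$ of its leader. Three lemmas lead to the main result.

**Lemma 1.** *Suppose that all candidates are proper. Then the links form a forest. A convergecast takes at most $2PN$ rounds and $2Pm$ messages, and at most $2PN$ messages if all links are path links. If $s$ clusters have candidates in a phase, then at least $s/4$ leaders retire in expectation.*

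*Proof.* See Appendix A. ∎

**Lemma 2.** *Algorithm 2 produces only proper path links. If $K'$ clusters are near, at least $K'/4$ of them obtain candidates in expectation. If all existing links are path links, the search costs $\tilde O(m+NR)$ bits over all clusters.*

*Proof.* See Appendix B. ∎

**Lemma 3.** *With $K$ clusters, Algorithm 3 costs $\tilde O(Km)$ bits. If $K\ge2$, every cluster obtains a proper candidate.*

*Proof.* See Appendix C. ∎

**Theorem 1 (Cost of Exact Averaging).** *Under Assumption 1, each of the following holds with probability at least $1-N^{-2}$, for all sequences of calls.*

1. *Algorithm 1 with $R=\min\{D,\lceil\sqrt{\bar m}\rceil\}$ answers every call exactly, at total cost*
$$\tilde O\big(mb+N\min\{D,\sqrt m\}\big).$$
2. *A variant constructs a spanning in-tree and out-tree with $\tilde O(N^2)$ bits. It answers every call exactly, at total cost $\tilde O(Nb+N^2)$.*

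*In both cases the setup takes $\tilde O(N^2)$ rounds, and each call takes $\tilde O(N)$ rounds.*

*Proof.* See Appendix D. ∎

The two parts correspond to sending the data on all ports and to first learning which ports matter. The next theorem shows that one of these costs must be paid.

**Theorem 2 (Lower Bounds).** *Let $N$ be sufficiently large. Consider randomized synchronous protocols that end within $T\ge2$ rounds and succeed with probability at least $2/3$. The following bounds on worst-case expected cost hold even if the nodes know the whole digraph except for its port numbering.*

1. *For $2N\le m\le N^2$, there is a strongly connected digraph with $N$ nodes and between $m/8$ and $m$ edges on which delivering $b\ge8$ bits from one node to all nodes costs*
$$\Omega\left(\frac{Nb+\min\{mb,N^2\}}{\log T}\right).\tag{2}$$
*The same bound holds for computing a quantized average of payload $b$.*
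2. *There is a strongly connected digraph with out-degrees at most two on which constructing a spanning in-tree, with any root, costs $\Omega(N^2/\log T)$.*

*Proof.* See Appendix E. ∎

If $b\ge N/\sqrt m$, then $N\sqrt m\le mb$. Taking the better part of Theorem 1 gives the following.

**Corollary 1.** *For $2N\le m\le N^2$ and $b\ge N/\sqrt m$, the optimal worst-case cost of P1 among polynomial-time protocols is*
$$\tilde\Theta\big(Nb+\min\{mb,N^2\}\big).$$

Algorithm 1 uses silence to save messages. The next result does without it.

**Theorem 3 (Asynchronous Networks).** *Suppose that messages on a strongly connected digraph suffer arbitrary finite delays, fixed independently of the nodes' random bits. Each node knows only its in-degree, its ports and a distinct $w$-bit identifier, with a common $w=O(\log N)$. With probability $1-O(N^{-2})$, a variant of Algorithm 1 elects a leader, detects termination and answers all calls exactly, at total cost*
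$$\tilde O\big(mb+m\min\{D,\sqrt N\}\big).$$

*Proof.* See Appendix F. ∎

**Theorem 4 (Decentralized Optimization).** *Let Assumption 2 hold, let $\varepsilon\le2^{-10}\delta_0$, and put $b_\varepsilon=n\log(\delta_0/\varepsilon)$. Iteration (1) solves P2 with total payload*
$$b=O\big(\kappa\, b_\varepsilon\log(Nn\kappa)\big),$$
*to which Theorems 1 and 3 apply. Conversely, in the setting of Theorem 2, every protocol for P2 obeys (2) with $b=b_\varepsilon$, even when $\kappa=1$.*

*Proof.* See Appendix G. ∎

For bounded $\kappa$ and $b_\varepsilon\ge N/\sqrt m$, the cost of P2 is therefore $\tilde\Theta(Nb_\varepsilon+\min\{mb_\varepsilon,N^2\})$. We do not claim an optimal dependence on $\kappa$.

**Remark 1.** If transmissions are counted regardless of their length, then $O(m+N\log^2N)$ of them suffice for an exact average under Assumption 1. In each phase, one convergecast gives every leader the identifiers, out-degrees and in-edge names of its members. The leader computes a shortest path out of its cluster and installs it with one message along that path. Lemma 1 then applies with path links only, and $O(\log N)$ phases suffice with high probability.

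## VI. An Illustrative Example

We compare the methods analytically on a combination-lock graph [21]. A *lock* has nodes $v_1,\dots,v_\ell$, forward edges $v_j\to v_{j+1}$, and backward edges $v_j\to v_1$ for $j\ge2$. Take two locks of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Add a forward edge from the last node of each lock to the first node of the other.

Give the first node of one lock the input $2N$, and give all other nodes zero. FTQAC cannot stop before the last node $v_\ell$ of that lock holds nonzero mass. This requires a piece to visit $v_\ell$ at some step $t\ge\ell-1$.

A piece that is there at step $t$ has avoided a backward edge in each of the preceding $\ell-2$ steps. This has probability at most $(3/4)^{\ell-2}$. There are $N$ moving pieces, so a union bound gives exponential expected time. The stopping test transmits in every step.

| Method | Bits for one scalar average |
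|---|---|
| FTQAC, as used in [1] | $2^{\Omega(N)}$ in expectation |
| Spanning trees of [10], [11] | $\tilde O(N^2)$ |
| Any polynomial-time method that builds a spanning in-tree | $\tilde\Omega(N^2)$ |
| Algorithm 1, synchronous or asynchronous | $\tilde O(N^{3/2})$ |

## VII. Conclusions and Future Directions

Exact averaging on an unknown digraph needs polynomially fewer than $Nm$ bits. On sparse digraphs it needs fewer bits than any polynomial-time construction of a spanning in-tree. For payloads of at least $N/\sqrt m$ bits, we determined its cost up to logarithmic factors, and likewise the cost of well-conditioned optimization.

Short payloads on digraphs of large diameter remain open. For a scalar on a sparse digraph, the bounds are $\tilde\Omega(N)$ and $\tilde O(N^{3/2})$. It is also open whether the bounds of Theorems 1 and 3 can be attained deterministically.

## Appendix A: Proof of Lemma 1

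A retiring cluster points to a different cluster. That cluster has received an offer, so it does not retire in the same phase. Hence no cycle forms.

Links created in one phase have disjoint sets of transmitters, because they come from different clusters. Using each of them once takes at most $m$ messages, or at most $N$ for path links. Their delays add up to at most $N$. A convergecast uses each link once, and there are at most $2P$ phases. This proves the bounds on rounds and messages.

For a cluster $C$ with a candidate, let $a_C$ be the number of candidates that end in $C$. Then $\sum_C a_C\le s$, and $C$ retires with probability $2^{-1-a_C}$. Jensen's inequality gives $\sum_C2^{-1-a_C}\ge s/4$. ∎

## Appendix B: Proof of Lemma 2

**Correctness.** Let $r$ lead $C$. We show by induction that, if layer $t$ begins before a stop, the ball equals $\{v:d(r,v)\le t\}$ and lies in $C$.

The tails of all probes labeled $r$ lie in $C$. If the head of such a probe also lies in $C$, its two table entries cancel. Without overflow, the entry received by $r$ is therefore exactly the number, and the sum of the names, of the probed edges that leave $C$.

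If all batches of the layer pass, no edge from depth $t$ leaves $C$. The join step then adds precisely the nodes at distance $t+1$, all of which lie in $C$. This completes the induction. If a count equals one, the sum is the name of an exit edge.

A query in Trace reaches $c$ along parent edges. It therefore returns the edge entering depth $h$ on the tree path to $c$. By induction on $t-s$, Trace installs that path. The resulting link is proper.

**Success probability.** Only near clusters can send a probe outside themselves. For a near cluster $C$, let $X_C$ be the set of its exit edges whose tails are closest to $r$. Let $Y_C$ count the edges of $X_C$ that have the largest level in $X_C$. Then $C$ sends at most $Y_C$ probes outside itself. It obtains a candidate unless $Y_C\ge2$ or it overflows.

First let the levels be untruncated geometric variables. The set of edges with level at least $j+1$ is obtained from the set with level at least $j$ by independent fair deletions. The variable $Y_C$ is the last nonzero size in this process. When the size leaves the value $y$, it jumps to zero with probability $2^{-y}/(1-2^{-y})$. Hence
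$$\Pr(Y_C=y)\le\frac1{2^y-1}\le\frac43\,2^{-y}\qquad(y\ge2).$$
It follows that $\Pr(Y_C=1)\ge1/3$ and $\mathbb E Y_C\le3$.

The expected number of edges of level at least $J$ is at most $N^22^{-J}\le1/48$. After truncation at $J$, we therefore have
$$\Pr(Y_C=1)\ge\frac13-\frac1{48},\qquad \mathbb E Y_C\le4.$$

A cluster that overflows has received at least $64$ probes from other clusters. The expected number of such clusters is at most $4K'/64$. The expected number of candidates is thus at least
$$\Big(\frac13-\frac1{48}-\frac1{16}\Big)K'=\frac{K'}4.$$

**Cost.** The balls are disjoint, so each edge carries at most one probe, one join and one stop. There are $R(J+1)$ convergecasts of tables. Each uses $O(PN)$ messages of $O(\log N)$ bits.

Every query of Trace identifies a different edge of the path, so each cluster makes at most $R$ queries. The replies and the messages along installed paths cost $\tilde O(NR)$ over all clusters.

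In a call $\mathrm{Trace}(s,t,c)$, only nodes of depths $s,\dots,t-1$ transmit on all ports. The two recursive calls use disjoint subranges of at most half this length. Each node therefore transmits on all ports in at most $1+\log R$ queries. This adds $\tilde O(m)$ bits. ∎

## Appendix C: Proof of Lemma 3

Let $K\ge2$. Step 3 finds a node $v_r$ closest to $r$ among those outside its cluster. All nodes at distance less than $e_r$ therefore lie in the cluster. They include every node before $v_r$ on a shortest path from $r$. The flood link thus reaches $v_r$ and is proper.

Step 1 uses $K$ floods. Step 2 is one convergecast with messages of $O(K\log N)$ bits. Step 3 uses $O(K\log N)$ floods. By Lemma 1, the cost is $\tilde O(Km)$. ∎

## Appendix D: Proof of Theorem 1

Let $K_p$ be the number of clusters after $p$ phases. Put $K^*=2$ if $R\ge D$, and $K^*=\max\{2,2N/R\}$ otherwise.

If $K_p\ge K^*$, at least half of the clusters are near. For $R\ge D$, all of them are. Otherwise, a cluster that is not near contains the first $R+1$ nodes of a shortest path out of it, so there are fewer than $N/R$ such clusters.

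By Lemmas 1 and 2, a short phase then removes at least $K_p/32$ clusters in expectation. Since $K_p$ never increases,
$$\mathbb E\big[K_{p+1}\mathbf 1\{K_{p+1}\ge K^*\}\big]\le\frac{31}{32}\,\mathbb E\big[K_p\mathbf 1\{K_p\ge K^*\}\big].$$
Consequently,
$$\Pr(K_P\ge K^*)\le Ne^{-P/32}\le N^{-3}.\tag{3}$$

By Lemmas 1 and 3, a long phase that starts with at least two clusters removes a quarter of them in expectation. The same argument gives $\Pr(K_{2P}\ge2)\le N^{-3}$. With probability at least $1-N^{-2}$, neither event occurs. The links then form one tree, and every input is added exactly once.

**Part 1.** The short phases cost $\tilde O(m+NR)$. If $R=D$, one cluster remains after them, and the long phases cost $\tilde O(m)$. Otherwise $R=\Theta(\sqrt m)$, and the long phases cost $\tilde O(mN/R)=\tilde O(N\sqrt m)$. A call uses $O(Pm)$ messages of $O(n\beta)$ bits. Adding these terms proves the bound.

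**Part 2.** Take $R=D$. All links are then path links, and the setup costs $\tilde O(N^2)$.

The leader floods once, and each other node records an edge on which the flood first arrived. These edges form an out-tree. Each node also records which of its in-edges belong to links. One convergecast delivers all recorded edges, with the identifiers of their heads, to the leader. It uses $\tilde O(N)$ messages of $\tilde O(N)$ bits.

The link edges contain a path from every node to the leader, so the leader can select a spanning in-tree among them. It sends the description of both trees down the out-tree, and each recipient reads its own ports from it. This costs $\tilde O(N^2)$. Each later call uses $2(N-1)$ messages.

Finally, the setup has $\tilde O(R)$ time slots and a call has two. Each slot lasts $\tilde O(N)$ rounds. ∎

## Appendix E: Proof of Theorem 2

Let $\omega$ denote all random bits of the protocol. The *stream* $S$ on a port lists the bits sent on it together with their rounds. Let $|S|$ be the number of these bits, and put $\tau=2+\lceil\log T\rceil$.

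A stream has a prefix-free encoding of length $1+\tau|S|$. Hence
$$H(S)\le1+\tau\,\mathbb E|S|.\tag{4}$$
Suppose that a uniform $a$-bit string, independent of $\omega$, can be decoded from $(\omega,S)$ with probability $q$. Fano's inequality gives $H(S)\ge qa-1$, and so
$$\mathbb E|S|\ge\frac{qa-2}{\tau}.\tag{5}$$

**Part 1.** Put $g=\min\{\lfloor m/N\rfloor,\lfloor N/2\rfloor\}$ and $\ell=N-g+1$. Then $g\ge\max\{2,m/(4N)\}$ and $\ell>N/2$.

The nodes are $v_1,\dots,v_\ell$ and $u_1,\dots,u_{g-1}$. The edges are all $v_j\to v_{j+1}$, all $v_j\to u_a$, and all $u_a\to v_1$. This digraph is strongly connected. It has $\ell g+g-2$ edges, a number between $m/8$ and $m$.

For $j<\ell$, let the port $\pi_j$ that leads from $v_j$ to $v_{j+1}$ be uniform in $\{1,\dots,g\}$, independently over $j$. Number the other ports in a fixed order. Give $v_1$ an independent uniform $b$-bit string $x$. It suffices to bound the expected cost $\mathcal C$ under this distribution.

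Let $S_{j,p}$ be the stream on port $p$ of $v_j$, and let $M_j=S_{j,\pi_j}$. For $j\ge2$, node $v_j$ has only one in-edge. Its output and all its streams $S_{j,p}$ are therefore functions of $(\omega,M_{j-1})$.

Node $v_{j+1}$ decodes $x$ from $(\omega,M_j)$ with probability at least $2/3$. By (5),
$$\mathcal C\ge\frac{(\ell-1)(2b/3-2)}{\tau}=\Omega(Nb/\tau).$$

If $H(M_i)\ge\ell/100$ for every $i\le\ell/2$, then (4) gives $\mathcal C=\Omega(N^2/\tau)$, and (2) follows.

Otherwise, fix $i\le\ell/2$ with $H(M_i)<\ell/100$. For $i<j<\ell$, the stream $M_{j-1}$ is a function of $(\omega,M_i,\pi_{i+1},\dots,\pi_{j-1})$. Since $\omega$, $x$ and the ports are independent,
$$I_j:=I(\pi_j;\omega,x,M_{j-1})\le I(\pi_j;M_i\mid\omega,x,\pi_{i+1},\dots,\pi_{j-1}).$$
The chain rule gives $\sum_jI_j\le H(M_i)$. There are at least $\ell/3$ such indices $j$, so the average of the $I_j$ is at most $3/100$.

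Let $q_{j,p}$ be the probability that the output rule of $v_{j+1}$ returns $x$ when it is applied to $(\omega,S_{j,p})$. For a given port, this event depends only on $(\omega,x,M_{j-1})$. For the true port $\pi_j$, it has probability at least $2/3$. Replace $\pi_j$ by an independent uniform port. Pinsker's inequality gives
$$\frac1g\sum_{p=1}^g q_{j,p}\ge\frac23-\sqrt{I_j/2}.$$
By concavity, the average of the right side over $j$ is at least $2/3-\sqrt{0.015}>1/2$. Applying (5) to every $S_{j,p}$ yields
$$\mathcal C\ge\frac{\ell g}{3}\cdot\frac{b/2-2}{\tau}=\Omega(mb/\tau).$$
This proves (2).

For averaging, give $v_1$ the vector $Nx$, where each entry of $x$ has $\beta-\lceil\log N\rceil$ bits. Give the other nodes zero. The quantized average is $x$, which contains at least half of the payload.

**Part 2.** Use the two locks of Section VI. At each node of out-degree two, choose the forward port $\pi_j$ independently and uniformly.

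In any spanning in-tree, one lock does not contain the root. Every node of that lock must choose its forward edge, because the first node that chose its backward edge would close a cycle. Hence, for one fixed lock, all nodes output their forward ports with probability at least $1/3$.

On this event, $(\omega,M_i)$ determines $\pi_{i+1},\dots,\pi_\ell$. Indeed, simulate $v_{i+1}$, read its output, feed the stream on that port to $v_{i+2}$, and continue. By (5),
$$\mathbb E|M_i|\ge\frac{(\ell-i)/3-2}{\tau}.$$
Summing over $i<\ell$ gives $\Omega(N^2/\tau)$. ∎

## Appendix F: Proof of Theorem 3

Use $2^w\ge N$ in place of $\bar N$ in the definitions of $P$ and $J$. With its name, each edge now receives from its tail a uniform *tag* of $cw$ bits, for a large constant $c$. Tags are added by exclusive or.

Messages carry their step number. A node buffers messages of future steps and continues to relay those of past steps.

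**Short phases.** We use three kinds of steps:

- a convergecast;
- a *pulse*, in which every node sends one message on each port and waits for one on each in-edge;
- a *ball broadcast*, which the leader starts, and in which every other ball node waits for the message on its parent edge and repeats it on all ports.

In each kind, a node knows which messages to await, and the dependencies among these messages are acyclic. Every step therefore completes without a clock.

In Algorithm 2, probes and joins are sent in pulses. After each convergecast, the leader broadcasts its verdict in its ball, even if it has already stopped.

Trace is omitted. The candidate is the flood link that consists of the ball broadcast followed by the exit edge. The leader announces that edge, its offer and its retirement by ball broadcasts. The endpoint learns of the offer and the retirement through pulses.

The correctness and probability arguments of Lemmas 1 and 2 are unchanged. As long as the number of phases is polylogarithmic, each phase costs $\tilde O(mR)$.

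**Census.** Each node adds the tags of all its in-edges and out-edges. A convergecast then gives each leader the sum of the tags of the edges with exactly one end in its cluster. The leader floods a record containing its identifier and this sum.

Each node forwards only its first $R+1$ distinct records. It declares *many* when it holds $R+1$ records. Before that, it declares *complete* if it holds at least one record and its records add to zero.

Assume for now that no tested sum over a nonempty set of tags is zero. By strong connectivity, every nonempty proper union of clusters has a crossing edge. A nonempty set of records therefore adds to zero exactly when it contains all $K$ records. If $K\le R$, every node declares *complete* and knows all leaders.

Suppose that $K>R$ and that some node ends with at most $R$ records. Each of its in-neighbors forwarded at most $R$ records, and so forwarded all that it had. Repeating this argument along reversed paths shows that the node has all $K$ records, a contradiction. Thus every node declares *many*.

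A census costs $\tilde O(mR)$.

**Schedule.** For $R=2,4,8,\dots$, run $P$ short phases and a census, until the outcome is *complete*. The bound (3) holds from any initial forest. With probability at least $1-N^{-3}$, the loop therefore ends no later than the first $R\ge\min\{D,\sqrt{2N}\}$. Then alternate long phases and censuses until one leader remains.

**Long phases.** All nodes know the $K\le R$ leaders. Each leader $r$ starts a flood at depth zero. A node takes the edge of first arrival as its parent edge and the parent's depth plus one as its $r$-depth. It sends this depth on all ports. It waits until it has received a depth for every $r$ on every in-edge.

For each $r$, order the edges by the key ($r$-depth of the tail, name). Both ends of an edge know its key. Let $e$ be the first edge with exactly one end in the cluster $C$ of $r$.

Let $t^*$ be the least $r$-depth outside $C$. The parent edge of a node attaining $t^*$ leaves $C$ from depth $t^*-1$. The tail of $e$ therefore has depth below $t^*$. It follows that $e$ leaves $C$ and that every node no deeper than its tail lies in $C$. These nodes, with their parent edges, form the ball of a proper flood link through $e$.

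The leader finds $e$ by binary search in $O(w)$ steps. In each step it floods a threshold. A convergecast, with one entry for each leader, adds the tags of the members' in-edges and out-edges whose keys are at most that threshold. Internal edges cancel, so the entry of $r$ is nonzero exactly when the key of $e$ is at most the threshold. A final flood announces that key.

Merging proceeds as in a short phase. A long phase costs $\tilde O(Km)$. By Lemma 1, $P$ long phases suffice with probability at least $1-N^{-3}$. Each call is then a convergecast followed by a flood. This gives the stated cost.

**Tag errors.** Consider the ideal execution in which every zero test correctly reports whether the underlying edge set is empty. The tested sets are independent of the tags, because the delays are fixed and the tags have fixed length.

With probability at least $1-2N^{-3}$, the ideal execution ends as described, after $O(N^2w^2)$ tests. Each nonempty tested set has zero sum with probability $2^{-cw}$. If none does, the real execution equals the ideal one. A union bound completes the proof. ∎

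## Appendix G: Proof of Theorem 4

We show by induction that $\|z^{[k]}-z^*\|\le\delta_k$. This holds for $k=0$. If it holds for $k$, then
$$\|\nabla F(z^{[k]})\|\le L\delta_k=2\kappa\sqrt n\,\Delta_k.$$
Each entry of $\sum_i q_{\Delta_k}(\nabla f_i(z^{[k]}))$ is within $N$ of the corresponding entry of $N\nabla F(z^{[k]})/\Delta_k$. Its absolute value is therefore below $M/2$, and $s^{[k]}$ equals this sum.

An exact gradient step of size $1/L$ multiplies the distance to $z^*$ by at most $1-1/\kappa$. Step (1) differs from it by at most $\sqrt n\,\Delta_k/L=\delta_k/(2\kappa)$. Hence $\|z^{[k+1]}-z^*\|\le\delta_{k+1}$.

It follows that $\lceil2\kappa\ln(\delta_0/\varepsilon)\rceil$ iterations suffice. Each has payload $O(n\log(Nn\kappa))$.

For the converse, a volume argument gives at least $(\delta_0/2\varepsilon)^n$ points in the ball of radius $\delta_0$ with pairwise distances greater than $2\varepsilon$. Choose $x$ among them. In the digraph of Theorem 2(1), give $v_1$ the cost $\frac12\|z-Nx\|^2$ and every other node the cost $\frac12\|z\|^2$.

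Then $z^*=x$, and any valid output identifies $x$. The protocol thus delivers $\lfloor n\log(\delta_0/2\varepsilon)\rfloor\ge\max\{8,b_\varepsilon/2\}$ bits from $v_1$ to all nodes, and (2) applies. ∎
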